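\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\ts}{\theta^\star}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\ball}{\mathcal B^d}

\title{The Exchange Rate between Duels and Rewards\\ in Generalized Linear Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

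\begin{document}
\maketitle

\begin{abstract}
In generalized linear bandits, the characteristic time that governs best arm identification as $\delta\to0$ can understate the cost at ordinary confidence levels by a factor exponential in the parameter norm $S$. We determine how much of this burn-in a budget of $m$ pairwise comparisons (duels) removes. For logistic rewards in dimension $d$, the optimal worst-case factor is $\exp(\Theta(\min\{S,d/\sqrt m\}))$ once $m\gtrsim d\log(e+S^2/d)$. For $m\lesssim d\log(e+S/d)$ it is $\exp(\Theta(d\log(1+S/d)))$, as with no duels at all. Both statements hold up to factors polynomial in $d$ and $S$. The upper bound extends to every self-concordant reward model with bounded variance. Its leading constant is arbitrarily close to optimal, and its error guarantee holds even if the duels are answered adversarially. The main tool is a procedure that uses $O(d\log(e+S^2/d)+d^2/r^2)$ duels to split an arbitrary arm set into $O(S^2)$ groups, within each of which utilities differ by at most $1+r$.
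\end{abstract}

\section{Introduction}

Recommender systems and language-model training pipelines collect two kinds of feedback: absolute signals about one item, such as clicks, and comparisons between two items. \citet{zeng2026} model both as generalized linear observations of one latent utility and study fixed-confidence best arm identification (BAI). Their setting raises a basic question for anyone who has to pay for comparisons. What does a given number of duels save in reward queries?

Asymptotic theory cannot see the answer. As the error probability $\delta$ tends to zero, BAI from rewards takes about $T^\star\log(1/\delta)$ queries, where $T^\star$ is the characteristic time of the instance. No fixed number of duels changes this term. However, $T^\star$ is the cost of \emph{verifying} the best arm for a learner who already knows which queries are informative. Under a saturating link, \emph{finding} those queries can be exponentially more expensive. This burn-in appears in finite-sample bounds as $1/\kappa$, where $\kappa$ is the smallest slope of the link and can be of order $e^{-S}$. With rewards alone, an exponential burn-in is unavoidable \citep{jun2021}.

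We determine the effect of duels on this cost. Let $e^{\omega(m)}$ be the factor by which the number of logistic reward queries must exceed $T^\star$, at constant confidence and in the worst case, when at most $m$ duels are allowed (Definition~\ref{def:omega}). Up to absolute constant factors and an additive $O(\log(2dS))$, we prove
\begin{equation}\label{eq:law}
\omega(m)\approx
\begin{cases}
d\log(1+S/d), & m\le c_0\,d\log(e+S/d),\\[2pt]
\min\{S,\ d/\sqrt m\}, & m\ge C_0\,d\log(e+S^2/d).
\end{cases}
\end{equation}
For example, take $S=d^2$. A small multiple of $d\log d$ duels leaves a factor $d^{\Theta(d)}$. A large multiple reduces it to $e^{O(\sqrt d)}$. Making it polynomial takes on the order of $d^2/\log^2 d$ duels.

Three obstacles stand in the way of the upper bound. First, duels saturate too, and the learner does not know which pairs are close. Second, the budget does not depend on the number of arms and may be nearly linear in $d$, so there is no room to sort the arms or to repeat each comparison until it is reliable. Third, $m$ enters through an exponent. Losing a logarithmic factor in the number of duels would change the order of $\omega(m)$.

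\begin{table}[t]
\small\centering
\caption{Burn-in in fixed-confidence BAI. The last two rows are factors multiplying $T^\star$, with polynomial factors in $d$ and $S$ omitted. The upper bound assumes $m\ge C_0d\log(e+S^2/d)$.}
\begin{tabular}{llll}
\toprule
& Rewards & Duels & Burn-in\\
\midrule
\citet{jun2021} & Logistic & no separate budget & additive $\tilde O(d^2/\kappa)$\\
\citet{zeng2026} & GLM & unrestricted & not quantified ($\delta\to0$)\\
Upper bound (Theorem~\ref{thm:upper}) & GLM & $m$ & $\exp(O(d/\sqrt m))$\\
Lower bound (Theorem~\ref{thm:law}) & Logistic & $m$ & $\exp(\Omega(\min\{S,d/\sqrt m\}))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

\begin{itemize}
\item We show that $m\ge C_0d\log(e+S^2/d)$ duels split any arm set into $O(S^2)$ groups, each of utility range $1+O(d/\sqrt m)$ (Theorem~\ref{thm:group}). No margin, coverage or curvature condition is needed.
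\item We turn these groups into a $\delta$-correct algorithm. When the grouping succeeds, it uses $(1+\varepsilon)T^\star\log(1/\delta)$ reward queries in expectation, plus a burn-in of $e^{O(d/\sqrt m)}\operatorname{poly}(d,S,1/\varepsilon)\,\tilde O(T^\star)$ (Theorem~\ref{thm:upper}). Neither $\kappa$ nor the number of arms appears.
\item We prove matching lower bounds for all strategies, including those that interleave duels and rewards adaptively. This gives \eqref{eq:law} (Theorem~\ref{thm:law}).
\item When duels are unrestricted, the same method approaches the hybrid lower bound of \citet{zeng2026} with a polynomial burn-in. They left instance optimality for general GLMs open, even as $\delta\to0$.
\end{itemize}
Complete proofs are in the appendix.

\subsection{Related Work}

\textbf{Burn-In in Generalized Linear Bandits.}
Self-concordance removes $1/\kappa$ from the leading term of regret bounds but leaves it in lower-order terms \citep{faury2020,abeille2021,lee2024}. The same holds for the recent preference-bandit bound of \citet{benyahmed2026}. \citet{dong2019} and \citet{jun2021} prove exponential lower bounds by hiding an informative arm among saturated ones, and \citet{rajaraman2024} study burn-in for ridge bandits. Our lower bound uses the same hiding idea. What it adds is the rate at which duels reveal the hidden arm.

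\textbf{Best Arm Identification.}
The characteristic time goes back to \citet{chernoff1959}. It is attained asymptotically in unstructured and linear bandits \citep{garivier2016,jedra2020}. Our second stage follows the explore-then-verify scheme of \citet{karnin2016} and stops with a split likelihood-ratio test \citep{wasserman2020}.

\textbf{Relative and Hybrid Feedback.}
\citet{wang2025} combine rewards and duels without features, and \citet{zeng2026} introduce the model studied here. \citet{zou2026} show that comparisons can reduce the curvature term in a regret bound. Their gain depends on a lower bound on the Fisher information of the selected comparisons, which varies with the instance. In active classification, comparisons can save exponentially many labels \citep{kane2017,hopkins2020}. \citet{cohenaddad2025} optimize linear functions with exact comparisons. We know of no earlier matching bounds on the trade-off between a duel budget and the reward burn-in.

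\section{Problem Formulation}

\textbf{Hybrid Generalized Linear Bandits.}
Each arm $i\in\cK=\{1,\dots,K\}$ has a known feature $x_i\in\mathbb R^d$ and utility $x_i^\top\ts$, where $\ts$ is unknown. A \emph{reward query} of arm $i$ returns a sample with density $\exp(yu-b(u))$ with respect to a base measure, where $u=x_i^\top\ts$. A known dispersion parameter can be absorbed into $y$ and $b$. In a \emph{duel}, arm $i$ beats arm $j$ with probability $\sigma((x_i-x_j)^\top\ts)$, where $\sigma(u)=1/(1+e^{-u})$. Every query uses fresh randomness.

Let $\cA$ be the set of all arms and all pairs $(i,j)$ with $i<j$. For a pair $a=(i,j)$, set $x_a=x_i-x_j$; its log-partition function is $\log(1+e^u)$. We write $\ball(S)$ for the Euclidean ball of radius $S$, $\kl$ for the binary relative entropy, and $c,C$ for positive absolute constants.

\begin{assumption}[Boundedness]
All $x_i$ lie in $\ball(1)$, and $\ts$ lies in a known compact set $\Theta\subseteq\ball(S)$, where $S\ge1$.
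\end{assumption}

\begin{assumption}[Self-concordance and bounded variance]
For known $M,\bar v\ge1$, we have $|b'''|\le Mb''$ and $0<b''\le\bar v$ on $[-S,S]$.
\end{assumption}

Logistic rewards have $M=\bar v=1$, and the duel model satisfies the same bounds on all of $\mathbb R$. The features need not span $\mathbb R^d$. Throughout,
\[
L\triangleq\log(e+S^2/d),\qquad \Gamma\triangleq 8M\bar vS^2 .
\]

\textbf{Best Arm Identification Objective.}
We assume that $\ts$ has a unique best arm $i^\star$. A strategy is \emph{$\delta$-correct} if, under every such parameter, it stops almost surely and errs with probability at most $\delta$. Let $\Alt(i)$ be the set of $\lambda\in\Theta$ that have a unique best arm different from $i$. We assume these sets are nonempty, since otherwise no query is needed.

Let $\KL_a(\theta,\lambda)$ be the divergence between the laws of query $a$ under $\theta$ and $\lambda$. For weights $w\ge0$, put $\KL_w=\sum_aw_a\KL_a$. For a query set $\cQ\in\{\cK,\cA\}$ with probability simplex $\Delta_{\cQ}$, define
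\[
I_i(\theta)\triangleq\max_{w\in\Delta_{\cQ}}\ \inf_{\lambda\in\Alt(i)}\KL_w(\theta,\lambda),
\qquad T^\star_{\cQ}\triangleq 1/I_{i^\star}(\ts).
\]
By compactness, $T^\star_{\cQ}$ is finite. For $\delta<1/2$, the change-of-measure inequality \citep[Lemma~1]{kaufmann2016} shows that a $\delta$-correct strategy with queries in $\cQ$ makes at least $T^\star_{\cQ}\,\kl(1-\delta,\delta)$ of them in expectation. One duel has divergence at most $4S$. A strategy with at most $m$ duels therefore still needs $T^\star_{\cK}(\kl(1-\delta,\delta)-4Sm)$ reward queries in expectation, so $T^\star_{\cK}$ is the right benchmark under a duel budget.

\begin{definition}[Burn-in exponent]\label{def:omega}
Fix $d$ and $S$, take logistic rewards, and let $\Theta=\ball(S)$. The \emph{burn-in exponent} $\omega(m)$ is the infimum of all $r\ge0$ with the following property. For every finite arm set there is a $0.1$-correct strategy that never makes more than $m$ duels and that, under every $\ts$, with probability at least $3/4$ makes at most
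\[
e^{r}\,(1+T^\star_{\cK})\log(e+T^\star_{\cK})
\]
reward queries.
\end{definition}

\section{Grouping Arms with Dueling Feedback}\label{sec:group}

Duels cannot estimate all utility differences cheaply, because a large gap between two arms produces the same winner almost every time. We aim for less, namely a partition into arms of similar utility.

\begin{definition}[Spread]
The \emph{spread} of a partition of a query set under $\theta$ is the largest value of $|(x_a-x_{a'})^\top\theta|$ over queries $a,a'$ in a common cell.
\end{definition}

\subsection{DuelGroup Algorithm}

For a budget $m$, set
\[
H=\lfloor m/400\rfloor,\qquad k=10^{-5}H/d,\qquad \gamma=\exp(-10^{-5}/d),\qquad \nu=d/(kS^2).
\]

\textbf{Predicted Ties.}
In round $t$ the learner holds a distribution $\pi_t$ on $\ball(2S)$ with mean $\bar\theta_t$. It bins the arms by the value of $\lfloor x_i^\top\bar\theta_t+2S\rfloor$. The \emph{hub} $h_t(i)$ is the arm of smallest index in the bin of $i$. The vector $z_{t,i}=x_i-x_{h_t(i)}$ then satisfies $|z_{t,i}^\top\bar\theta_t|\le1$.

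A round may test one such vector $z_t$ by running its duel twice. We set $A_t=1$ if the two outcomes differ, and $A_t=0$ if they agree or nothing is tested. Define
\[
V_t\triangleq\nu I+\sum_{s<t}\gamma^{t-1-s}A_sz_sz_s^\top .
\]
Round $t$ is \emph{active} if $\|z_{t,i}\|_{V_t^{-1}}>1$ for some arm $i$.

\textbf{Logit Estimates.}
For an ordered pair of arms and an integer $n\ge1$, duel until the first arm has won $n$ times, and let $N^+$ be the number of duels. Then duel afresh until it has lost $n$ times, which takes $N^-$ duels. Draw $G^\pm\sim\mathrm{Gamma}(N^\pm,1)$ independently. We call $\log G^--\log G^+$ a \emph{logit estimate of order $n$}. The Gamma randomization is due to \citet{huber2017}.

\begin{algorithm}[t]
\caption{DuelGroup}\label{alg:group}
\KwIn{Duel budget $m$. If it is about to be exceeded, return the partition $\{\cK\}$.}
Let $\pi_1$ be uniform on $\ball(2S)$, and draw $t_0$ uniformly from $\{1,\dots,H\}$\;
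\For{$t=1,\dots,t_0-1$}{
\eIf{round $t$ is active}{
Pick $i$ with $\|z_{t,i}\|_{V_t^{-1}}>1$ and set $z_t=z_{t,i}$\;
Duel $i$ against $h_t(i)$ twice, with outcomes $Y_t,Y_t'\in\{\pm1\}$ ($+1$ if $i$ wins)\;
Set $A_t=\mathbf 1\{Y_t\ne Y_t'\}$ and $\pi_{t+1}(\mathrm d\lambda)\propto\sigma(Y_tz_t^\top\lambda)\,\pi_t(\mathrm d\lambda)$\;
}{Set $A_t=0$, $z_t=0$ and $\pi_{t+1}=\pi_t$\;}
}
For each $s<t_0$ with $A_s=1$, obtain a logit estimate $y_s$ of order $k_s=\lceil k\gamma^{t_0-1-s}\rceil$ for the pair tested in round $s$\;
Summing over these $s$, set $W=k\nu I+\sum_sk_sz_sz_s^\top$ and $\tilde\theta=W^{-1}\sum_sk_sy_sz_s$\;
Let $g_i$ be $z_{t_0,i}^\top\tilde\theta$ clipped to $[-2S,2S]$\;
\Return the partition of the arms by the value of $(h_{t_0}(i),\lfloor g_i+2S\rfloor)$\;
\end{algorithm}

\subsection{Grouping Guarantee}

\begin{theorem}[Grouping]\label{thm:group}
There are absolute constants $C_0,C_1$ such that the following holds for every arm set and every $m\ge C_0dL$. DuelGroup makes at most $m$ duels and returns at most $25S^2$ cells. With probability at least $0.9$, their spread under $\ts$ is at most $1+C_1d/\sqrt m$.
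\end{theorem}

\begin{proof}[Proof sketch]
Since $\pi_t$ is log-concave, it gives both outcomes of a predicted tie constant probability. If the pair is in fact far apart, this prediction is poor, and the regret bound for Bayesian prediction limits how often that happens. If the pair is close, the two outcomes differ with constant probability and $\det V_t$ nearly doubles. Hence most rounds are inactive. In an inactive round, the pairs with $A_s=1$ control every vector $z_{t,i}$, so regression on them suffices. A pair with win probability $p$ costs $1/(p(1-p))$ duels per unit of precision, but it enters the regression with probability only $2p(1-p)$. These factors cancel, which removes $\kappa$. The discount $\gamma$ keeps the total weight at $O(d)$, which removes logarithmic factors from the rate.
\end{proof}

\textbf{Relation to \citet{cohenaddad2025}.}
Their subspace-learning algorithm also infers the position of many points from a few ties. It uses exact equality answers and integer weights bounded by $B$, and makes $O(dB\log(dB))$ comparisons. Here ties are approximate, answers are noisy, and the number of duels depends on the scale only logarithmically.

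\section{Best Arm Identification from Grouped Arms}

Within a cell of spread $\rho$, the curvature $b''$ varies by a factor of at most $e^{M\rho}$. A cell therefore behaves like a linear bandit with an unknown noise level, and $d$ of its queries can stand in for the rest.

\subsection{Estimate-and-Verify Algorithm}

The input is a query set $\cQ$, a radius $\rho\ge0$, an accuracy $\varepsilon\in(0,1/12]$, and $\ell$ partitions of $\cQ$. Each partition has at most $N$ cells, and no cell mixes rewards with duels. Let $\Theta(\rho)$ be the compact set of $\lambda\in\Theta$ under which more than $\ell/2$ of the partitions have spread at most $\rho$.

\textbf{Core Queries.}
Every cell has a \emph{barycentric spanner}: at most $d$ of its queries such that each feature in the cell is a linear combination of their features with coefficients in $[-1,1]$. A basis of maximal volume has this property \citep{awerbuch2008}. Let $\mathcal C$ be the union of these spanners over all cells of all partitions, so that $|\mathcal C|\le\ell Nd$.

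\textbf{Phases.}
Phase $j$ works with the guess $T_j=2^j/\Gamma$ for the characteristic time. Its other parameters are
\begin{gather*}
\rho_j=\rho+\frac{\log j}{M},\qquad
n_j=\Big\lceil \frac{j\,e^{M\rho}d^2\Gamma^3T_j}{\varepsilon^3}\Big\rceil,\qquad
\alpha_j=j+\log\frac1\delta,\\
\xi_j=\frac{3\Gamma d}{\varepsilon^2}\log\frac{3S2^j}{\varepsilon},\qquad
\beta_j=\frac{\alpha_j+\xi_j}{1-6\varepsilon}.
\end{gather*}
The radius $\rho_j$ grows so that the algorithm stops even when the partitions are wrong. Lemma~\ref{lem:round} shows that the integer allocation in Algorithm~\ref{alg:verify} always exists.

\begin{algorithm}[t]
\caption{Estimate-and-Verify}\label{alg:verify}
\For{each $j=1,2,\dots$ with $\Theta(\rho_j)\neq\emptyset$}{
Make each query in $\mathcal C$ $n_j$ times, and let $\hat\theta$ be the MLE of this sample over $\Theta(\rho_j)$\;
Choose $\hat\imath$ maximizing $I_i(\hat\theta)$, and set $\hat I=I_{\hat\imath}(\hat\theta)$\;
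\If{$\hat I\ge1/T_j$}{
Set $n=\lceil\beta_j/\hat I\rceil$, and choose an integer allocation $w$ of $n$ queries with $\inf_{\lambda\in\Alt(\hat\imath)}\KL_w(\hat\theta,\lambda)\ge(1-2\varepsilon)n\hat I$\;
Make these queries, and let $\cL$ be the negative log-likelihood of this fresh sample\;
\lIf{$\inf_{\lambda\in\Alt(\hat\imath)}\cL(\lambda)-\cL(\hat\theta)\ge\alpha_j$}{\Return $\hat\imath$}
}}
\end{algorithm}

\begin{theorem}[Identification from partitions]\label{thm:verify}
Estimate-and-Verify is $\delta$-correct for arbitrary input partitions. If $\ts\in\Theta(\rho)$, its expected number of queries is at most
\[
F_{\cQ}(N,\rho)\triangleq(1+100\varepsilon)\,T^\star_{\cQ}\log\frac1\delta
+C\ell N\Big(\frac{d\Gamma}{\varepsilon}\Big)^3e^{M\rho}\;T^\star_{\cQ}\log(8\Gamma T^\star_{\cQ}).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The MLE is accurate on the core queries. The spanners extend this to all queries at a loss of $de^{M\rho_j}$. The square root of $\KL_w(\theta,\lambda)$ changes little when $\ts$ is replaced by such an estimate, uniformly in $w$ and $\lambda$. The optimal test for $\hat\theta$ is therefore nearly optimal for $\ts$. This test ranges over all alternatives in $\Theta$, so its validity does not depend on the partitions.
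\end{proof}

\subsection{Combining the Two Stages}

\begin{theorem}[Sample complexity upper bound]\label{thm:upper}
Let $m\ge C_0dL$ and $r=1+C_1d/\sqrt m$. Run DuelGroup $\ell$ times independently, each time with budget $m$. There is an event $\mathcal E$, determined by these runs, that has probability at least $1-e^{-\ell/2}$, and at least $0.9$ when $\ell=1$, such that the following hold.
\begin{enumerate}
\item[(a)] Estimate-and-Verify with $\cQ=\cK$ and $\rho=r$ makes no further duels. It is $\delta$-correct however the duels were answered. Conditionally on $\mathcal E$, its expected number of reward queries is at most $F_{\cK}(25S^2,r)$.
\item[(b)] Estimate-and-Verify with $\cQ=\cA$ and $\rho=2r$, where pairs are grouped by the cells of their two arms, is $\delta$-correct. Conditionally on $\mathcal E$, its expected number of queries is at most $F_{\cA}(650S^4,2r)$.
\end{enumerate}
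\end{theorem}

\begin{proof}
Let $\mathcal E$ be the event that more than half of the runs have spread at most $r$. By Theorem~\ref{thm:group} and the Chernoff bound, it fails with probability at most $(4\cdot0.1\cdot0.9)^{\ell/2}\le e^{-\ell/2}$. Grouping pairs $(i,j)$ by the ordered pair of cells of $i$ and $j$ adds at most $625S^4$ cells and at most doubles the spread. Now apply Theorem~\ref{thm:verify} conditionally on the partitions.
\end{proof}

The duel budget depends on neither $\delta$, the gaps, nor $K$. Taking $\varepsilon$ of order $(\log(1/\delta))^{-1/4}$ makes both bounds $(1+o(1))T^\star_{\cQ}\log(1/\delta)$. With $m$ of order $dL+d^2$ we have $r\le2$, and for fixed $M$ and $\bar v$ the burn-in factor is polynomial in $d$ and $S$. In part~(b), $T^\star_{\cA}$ is the lower-bound constant $T_{\mathrm{LB}}$ of \citet{zeng2026}.

\section{The Duel--Reward Trade-off}

We now show that the exponent in Theorem~\ref{thm:upper}(a) and a minimum budget are both necessary. In the hard instances the best arm is cheap to verify, yet almost every arm returns reward zero.

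\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge3$, $p=\lfloor(d-1)/2\rfloor$, let $q\ge2$ be an integer, and let $q^2\le R\le S/2$. Take logistic rewards and $\Theta=\ball(S)$. There are an arm set and $q^p$ parameters, each with a unique best arm and $T^\star_{\cK}\le50d^3$, with the following property. If $n+1<q^{p/6}$, every strategy with at most $m$ duels and $n$ reward queries has average success probability at most
\[
ne^{-2R/q^2}+\frac{\iota+\log2}{(p/6)\log q-\log(n+1)},
\]
where $\iota=m\log2$. When $q=2$, the bound also holds with $\iota=mR^2/p$.
\end{theorem}

Write $f\approx g$ if $cg-C\log(2dS)\le f\le Cg+C\log(2dS)$.

\begin{theorem}[Exchange rate]\label{thm:law}
There is an absolute constant $c_0>0$ such that, for all $d\ge1$ and $S\ge1$:
\begin{enumerate}
\item[(a)] if $0\le m\le c_0d\log(e+S/d)$, then $\omega(m)\approx d\log(1+S/d)$;
\item[(b)] if $m\ge C_0d\log(e+S^2/d)$, then $\omega(m)\approx\min\{S,d/\sqrt m\}$.
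\end{enumerate}
The lower bound in (b) holds for every $m\ge1$.
\end{theorem}

The two thresholds differ by a constant factor when $S\le\sqrt d$ or $S\ge d^2$, and by a factor $O(\log(2d))$ in general. Beyond them, $m$ duels in effect replace the norm bound $S$ by $\min\{S,d/\sqrt m\}$.

\section{Concluding Remarks}

A fixed budget of duels leaves the asymptotic cost of BAI unchanged but can reduce its burn-in exponentially. Theorem~\ref{thm:law} determines this reduction up to constants in the exponent. The reduction is also safe: if the duels reflect different preferences from the rewards, the algorithm of Theorem~\ref{thm:upper}(a) may be slow, but it remains $\delta$-correct.

The results have limits. They concern query complexity, and we have not optimized running time, absolute constants or polynomial factors. They matter for large arm sets, since Theorem~\ref{thm:verify} with singleton cells already gives a burn-in factor linear in $K$. The efficiency bounds of Theorem~\ref{thm:upper} are conditional on the event $\mathcal E$, and the lower bound is for logistic rewards. The behaviour between the two thresholds and the best constant in front of $d/\sqrt m$ remain open.

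\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:group}}

We analyse the algorithm without its budget cutoff, and then bound the probability that the cutoff is reached. We also imagine the loop running for all $H$ rounds, independently of $t_0$. In an active round, write
\[
p_t=\sigma(z_t^\top\ts),\qquad \hat p_t=\int\sigma(z_t^\top\lambda)\,\pi_t(\mathrm d\lambda).
\]
Since $\sigma'\le1/4$, we have
\begin{equation}\label{eq:klquad}
\kl(\sigma(u),\sigma(v))\le(u-v)^2/8 .
\end{equation}

\begin{lemma}\label{lem:active}
If $C_0$ is large enough, the expected number of active rounds is at most $H/50$.
\end{lemma}

\begin{proof}
Let $\Lambda=d\log(1+8HS^2/d^2)$.

\emph{Step 1: few rounds have $A_t=1$.} We use a determinant potential, as in \citet{khachiyan1996}. We have
\[
V_{t+1}=(1-\gamma)\nu I+\gamma V_t+A_tz_tz_t^\top\succeq\gamma(V_t+A_tz_tz_t^\top).
\]
If $A_t=1$, then $\|z_t\|_{V_t^{-1}}>1$. Hence $\log\det V_{t+1}\ge\log\det V_t-10^{-5}+A_t\log2$. Next, $1/(1-\gamma)\le2\cdot10^5d=2H/k$ and $\|z_t\|\le2$, so
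\[
\operatorname{tr}V_{H+1}\le d\nu+8H/k=d\nu\,(1+8HS^2/d^2).
\]
By the AM--GM inequality, $\log\det V_{H+1}-\log\det V_1\le\Lambda$. Therefore
\begin{equation}\label{eq:accept}
\sum_{t\le H}A_t\le\frac{10^{-5}H+\Lambda}{\log2}.
\end{equation}

\emph{Step 2: the total prediction error is small.} This is the standard regret argument for Bayesian prediction \citep[see][]{kakade2004}. Sums and products in this step run over active rounds. The product of the predicted probabilities of the outcomes $Y_t$ telescopes to $Z=\int\prod_t\sigma(Y_tz_t^\top\lambda)\,\pi_1(\mathrm d\lambda)$.

Let $a=(1+8HS^2/d^2)^{-1/2}$, and let $U$ be the uniform distribution on $\ts+\ball(aS)$. This ball lies in $\ball(2S)$ and has $\pi_1$-mass $(a/2)^d$. Restricting the integral to it and applying Jensen's inequality gives
\[
\log\frac{\prod_t\sigma(Y_tz_t^\top\ts)}{Z}
\le d\log\frac2a+\int\sum_t\log\frac{\sigma(Y_tz_t^\top\ts)}{\sigma(Y_tz_t^\top\lambda)}\,U(\mathrm d\lambda).
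\]
Given the past, $Y_t=1$ with probability $p_t$. Take expectations, and use \eqref{eq:klquad} together with $\int(z_t^\top(\lambda-\ts))^2\,U(\mathrm d\lambda)\le4a^2S^2/d$. This yields
\begin{equation}\label{eq:pred}
\E\sum_t\kl(p_t,\hat p_t)\le d\log\frac2a+\frac{Ha^2S^2}{2d}\le d+\frac\Lambda2 .
\end{equation}

\emph{Step 3: every active round contributes to \eqref{eq:accept} or \eqref{eq:pred}.} The density of $\pi_t$ is log-concave. Such a density gives mass at least $1/e$ to every closed halfspace containing its mean \citep[Lemma~5.12]{lovasz2007}. As $|z_t^\top\bar\theta_t|\le1$, both $\hat p_t$ and $1-\hat p_t$ are at least $\sigma(-1)/e>0.098$.

If $p_t\in[0.05,0.95]$, the conditional mean of $A_t$ is $2p_t(1-p_t)\ge0.095$. Otherwise, Pinsker's inequality gives $\kl(p_t,\hat p_t)\ge2(0.048)^2>1/250$. The expected number of active rounds is therefore at most
\[
250\Big(\frac{10^{-5}H+\Lambda}{\log2}+d+\frac\Lambda2\Big)\le0.004H+250(2\Lambda+d).
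\]
Finally, $\Lambda\le dL+d\log(1+8H/d)$ and $L\ge1$. So $250(2\Lambda+d)\le0.016H$ once $H/(dL)$ exceeds an absolute constant.
\end{proof}

\begin{lemma}\label{lem:logit}
For a pair with win probability $p=\sigma(u)$, a logit estimate of order $n$ has mean $u$ and variance at most $4/n$. It uses $n/(p(1-p))$ duels in expectation.
\end{lemma}

\begin{proof}
A sum of a $\mathrm{Geometric}(p)$ number of independent unit exponentials is exponential with rate $p$. Hence $E^+=pG^+$ and $E^-=(1-p)G^-$ are independent $\mathrm{Gamma}(n,1)$ variables. The estimate equals $u+\log E^--\log E^+$. Each logarithm has variance $\sum_{j\ge n}j^{-2}\le2/n$. The expected number of duels is $n/p+n/(1-p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Both $x_i^\top\bar\theta_{t_0}$ and $g_i$ lie in $[-2S,2S]$, so there are at most $(4S+1)^2\le25S^2$ cells. We bound three failure probabilities.

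First, round $t_0$ is active with probability at most $1/50$, by Lemma~\ref{lem:active}.

Second, consider the budget. Given $t_0$, the numbers $k_s=\lceil k\gamma^{t_0-1-s}\rceil$ for $s<t_0$ are deterministic, and their sum is at most $H+k/(1-\gamma)\le3H$. In an active round, $A_s/(p_s(1-p_s))$ has conditional mean $2$. By Lemma~\ref{lem:logit}, the logit estimates use at most $6H$ duels in expectation. The loop uses at most $2H$. By Markov's inequality, the total exceeds $m$ with probability at most $8H/m\le1/50$.

Third, condition on $t_0$ and the loop. The errors $e_s=y_s-z_s^\top\ts$ are independent and centred, and $\tilde\theta-\ts=W^{-1}(\sum_sk_se_sz_s-k\nu\ts)$. Thus
\[
\E\|\tilde\theta-\ts\|_W^2\le4\sum_sk_sz_s^\top W^{-1}z_s+k\nu S^2\le5d .
\]
So $\|\tilde\theta-\ts\|_W^2>100d$ with probability at most $1/20$.

With probability at least $0.9$, none of these failures occurs. Since $W\succeq kV_{t_0}$ and round $t_0$ is inactive, every arm then satisfies
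\[
|z_{t_0,i}^\top(\tilde\theta-\ts)|\le\|z_{t_0,i}\|_{W^{-1}}\|\tilde\theta-\ts\|_W\le10\sqrt{d/k}.
\]
Clipping cannot increase this error, because $|z_{t_0,i}^\top\ts|\le2S$. Two arms in one cell share a hub, and their values $g_i$ differ by at most $1$. Their utilities therefore differ by at most $1+20\sqrt{d/k}\le1+C_1d/\sqrt m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:verify}}

For a log-partition function $b$ of either feedback type, and $h=v-u$, write
\begin{equation}\label{eq:breg}
D(u,v)=b(v)-b(u)-b'(u)h=h^2\int_0^1(1-t)\,b''(u+th)\,\mathrm dt .
\end{equation}
Then $\KL_a(\theta,\lambda)=D(x_a^\top\theta,x_a^\top\lambda)$. For parameters in $\ball(S)$, the two arguments differ by at most $4S$. It follows that $\KL_a\le\Gamma$, that $\KL_a(\theta,\cdot)$ is $\Gamma$-Lipschitz, and that $T^\star_{\cQ}\ge1/\Gamma$. Also $2+4MS\le\Gamma$.

\begin{lemma}\label{lem:div}
Let $u,v,s$ be values of $x_a^\top\theta$ for one query $a$ and three parameters in $\Theta$. Then
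\[
\text{\rm(i)}\quad b''(u)(v-u)^2\le\Gamma D(u,v),\qquad
\text{\rm(ii)}\quad \big|\sqrt{D(u,s)}-\sqrt{D(v,s)}\big|\le\Gamma\sqrt{D(u,v)}.
\]
\end{lemma}

\begin{proof}
Part (i) is standard \citep{abeille2021,lee2024}; we include the short proof. Let $f(t)=b''(u+th)$, so that $|f'|\le4MSf$. Integration by parts on $[0,1]$ gives
\[
f(0)=2\int(1-t)f-\int(1-t)^2f',\qquad \int f=2\int(1-t)f+\int t(1-t)f' .
\]
Both right-hand sides are at most $\Gamma\int(1-t)f$. The first identity proves (i). The second shows that
\[
J\triangleq D(u,v)+D(v,u)=(b'(v)-b'(u))h\le\Gamma D(u,v).
\]

Let $\eta=|b'(v)-b'(u)|$. Self-concordance gives $b''\le b''(v)+M\eta$ between $u$ and $v$. Hence $\eta^2\le J(b''(v)+M\eta)$, and so $\eta\le\sqrt{Jb''(v)}+MJ$. Using (i) for the pair $(v,s)$,
\begin{align*}
D(u,s)&=D(v,s)+D(u,v)+(b'(v)-b'(u))(s-v)\\
&\le D(v,s)+J+\sqrt{\Gamma JD(v,s)}+4MSJ
\le\big(\sqrt{D(v,s)}+\sqrt{\Gamma J}\big)^2 .
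\end{align*}
Since $J$ is symmetric, the same bound holds with $u$ and $v$ exchanged. Together with $J\le\Gamma D(u,v)$, this proves (ii).
\end{proof}

\begin{lemma}\label{lem:lik}
Let $\cL$ be the negative log-likelihood of a sample drawn with a fixed integer allocation $w$, and let $B=\Gamma d/\varepsilon$. With probability at least $1-\varepsilon$,
\begin{equation}\label{eq:lik}
\big|\cL(\lambda)-\cL(\ts)-\KL_w(\ts,\lambda)\big|\le\sqrt{B\,\KL_w(\ts,\lambda)}\qquad\text{for all }\lambda\in\Theta .
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side equals $|g^\top(\lambda-\ts)|$, where $g=\nabla\cL(\ts)$. The vector $g$ has mean zero and covariance $\Sigma=\nabla^2\cL(\ts)$, and it lies in the range of $\Sigma$. With $\Sigma^+$ the pseudoinverse, $\E\|g\|_{\Sigma^+}^2\le d$. So $\|g\|^2_{\Sigma^+}\le d/\varepsilon$ with probability at least $1-\varepsilon$. Lemma~\ref{lem:div}(i) gives $\|\lambda-\ts\|_\Sigma^2\le\Gamma\,\KL_w(\ts,\lambda)$. Apply the Cauchy--Schwarz inequality.
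\end{proof}

\begin{lemma}\label{lem:core}
If $\theta,\lambda\in\Theta(\rho')$, then $\KL_a(\theta,\lambda)\le de^{M\rho'}\sum_{a'\in\mathcal C}\KL_{a'}(\theta,\lambda)$ for every $a\in\cQ$.
\end{lemma}

\begin{proof}
Two majorities intersect, so some partition has spread at most $\rho'$ under both $\theta$ and $\lambda$. The same then holds under $\theta_t=\theta+t(\lambda-\theta)$ for $t\in[0,1]$. Let $a'$ range over the spanner of the cell of $a$ in this partition. We have
\[
(x_a^\top(\lambda-\theta))^2\le d\sum_{a'}(x_{a'}^\top(\lambda-\theta))^2,
\qquad b''(x_a^\top\theta_t)\le e^{M\rho'}b''(x_{a'}^\top\theta_t).
\]
The first bound is Cauchy--Schwarz, and the second holds because $\log b''$ is $M$-Lipschitz. Substitute both into \eqref{eq:breg}.
\end{proof}

\begin{lemma}\label{lem:round}
Whenever $\hat I\ge1/T_j$, the integer allocation in Algorithm~\ref{alg:verify} exists.
\end{lemma}

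\begin{proof}
Draw $n$ queries independently from a design attaining $\hat I$, and let $w$ be their counts. Take an $(\varepsilon\hat I/\Gamma)$-net of $\Alt(\hat\imath)$ contained in that set. It can be chosen with at most $(3S\Gamma/(\varepsilon\hat I))^d\le(3S2^j/\varepsilon)^d$ points. At a net point $\lambda$, $\KL_w(\hat\theta,\lambda)$ is a sum of independent terms in $[0,\Gamma]$ with total mean at least $n\hat I\ge\xi_j$. By the Chernoff bound, it is below $(1-\varepsilon)n\hat I$ with probability at most
\[
\exp\big(-\varepsilon^2\xi_j/(2\Gamma)\big)=(3S2^j/\varepsilon)^{-3d/2}.
\]
So some $w$ succeeds at all net points. By the Lipschitz bound, passing to all of $\Alt(\hat\imath)$ loses at most $\varepsilon n\hat I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
Write $T^\star=T^\star_{\cQ}$.

\emph{Error probability.} If $\hat\imath\ne i^\star$, then $\ts\in\Alt(\hat\imath)$, so stopping in phase $j$ requires $\exp(\cL(\ts)-\cL(\hat\theta))\ge e^{\alpha_j}$. The left-hand side is a likelihood ratio on fresh data and has conditional mean $1$. By Markov's inequality, the error probability is at most $\sum_je^{-\alpha_j}\le\delta$.

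\emph{Good phases.} Call a phase \emph{good} if \eqref{eq:lik} holds for each of the at most two samples it draws. Given the past, a phase is good with probability at least $1-2\varepsilon$. Consider a good phase $j$ with $\ts\in\Theta(\rho_j)$.

On the first sample, $\hat\theta$ has likelihood at least that of $\ts$. So \eqref{eq:lik} gives $n_j\sum_{a\in\mathcal C}\KL_a(\ts,\hat\theta)\le B$. By Lemma~\ref{lem:core} and the choice of $n_j$,
\begin{equation}\label{eq:unif}
\max_{a\in\cQ}\KL_a(\ts,\hat\theta)\le\frac{\varepsilon^2}{\Gamma^2T_j}.
\end{equation}
Lemma~\ref{lem:div}(ii) and Minkowski's inequality now give, for all $w\ge0$ and $\lambda\in\Theta$,
\begin{equation}\label{eq:stable}
\Big|\sqrt{\KL_w(\ts,\lambda)}-\sqrt{\KL_w(\hat\theta,\lambda)}\Big|\le\varepsilon\sqrt{\|w\|_1/T_j}.
\end{equation}
In particular, $|I_i(\ts)^{1/2}-I_i(\hat\theta)^{1/2}|\le\varepsilon T_j^{-1/2}$ for every $i$. We draw three conclusions.

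\begin{enumerate}
\item If $T_j\ge4T^\star$, then $\hat I^{1/2}\ge(2-\varepsilon)T_j^{-1/2}$, so the phase draws its second sample.

\item If the phase draws its second sample, then $T_j^{-1/2}\le\hat I^{1/2}$. Hence $(T^\star)^{-1/2}\le(1+\varepsilon)\hat I^{1/2}$, that is, $1/\hat I\le(1+\varepsilon)^2T^\star$.

\item If the phase draws its second sample, it stops. To see this, let $w$ be the allocation and $X=n\hat I\ge\beta_j$, so that $n/T_j\le X$. By \eqref{eq:unif}, $\KL_w(\ts,\hat\theta)\le\varepsilon^2X$. By \eqref{eq:stable}, every $\lambda\in\Alt(\hat\imath)$ has
\[
\KL_w(\ts,\lambda)\ge(\sqrt{1-2\varepsilon}-\varepsilon)^2X\ge(1-4\varepsilon)X .
\]
Apply \eqref{eq:lik} at $\lambda$ and at $\hat\theta$, with $\sqrt{By}\le\varepsilon y+B/(4\varepsilon)$. Since $B/(2\varepsilon)\le\xi_j$,
\[
\cL(\lambda)-\cL(\hat\theta)\ge(1-\varepsilon)(1-4\varepsilon)X-(1+\varepsilon)\varepsilon^2X-\frac B{2\varepsilon}
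\ge(1-6\varepsilon)X-\xi_j\ge\alpha_j .
\]
\end{enumerate}

\emph{Termination.} For all large $j$ we have $\Theta(\rho_j)=\Theta$ and $T_j\ge4T^\star$, whatever the partitions are. Each such phase stops with conditional probability at least $1-2\varepsilon$. So the algorithm stops almost surely and is $\delta$-correct.

\emph{Expected cost.} Now assume $\ts\in\Theta(\rho)$, so that the three conclusions apply to every good phase. Let $j_0$ be the first $j$ with $T_j\ge4T^\star$. Since $T^\star\ge1/\Gamma$, we have $T_{j_0}\le8T^\star$ and $j_0\le\log_2(8\Gamma T^\star)$. Let $P_j$ be the probability of reaching phase $j$. For $j\ge j_0$, $P_j\le(2\varepsilon)^{j-j_0}\le6^{-(j-j_0)}$. Therefore
\begin{equation}\label{eq:sums}
\sum_jP_jT_j\le20T^\star,\qquad\sum_jP_j\,jT_j\le CT^\star\log(8\Gamma T^\star).
\end{equation}

When drawn, the second sample of phase $j$ has size at most
\[
\frac{\log(1/\delta)}{(1-6\varepsilon)\hat I}+2(j+\xi_j)T_j+1 .
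\]
Consider the first of these terms. At most one good phase draws a second sample, and it has $1/\hat I\le(1+\varepsilon)^2T^\star$. Phase $j$ is reached and fails to be good with probability at most $2\varepsilon P_j$, and it draws a second sample only if $1/\hat I\le T_j$. By \eqref{eq:sums}, the first terms have total expectation at most
\[
\frac{(1+\varepsilon)^2+40\varepsilon}{1-6\varepsilon}\,T^\star\log\frac1\delta\le(1+100\varepsilon)\,T^\star\log\frac1\delta .
\]
The remaining cost of phase $j$ is at most
\[
\ell Nd\,n_j+2(j+\xi_j)T_j+1\le C\ell N(d\Gamma/\varepsilon)^3e^{M\rho}\,jT_j ,
\]
where we used $\Gamma T_j\ge1$. Summing with \eqref{eq:sums} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Construction.}
Index both arms and parameters by $v\in\mathbb Z_q^p$. Let $\phi(v)\in\mathbb R^{2p}$ be the unit vector whose $j$-th block is $p^{-1/2}(\cos(2\pi v_j/q),\sin(2\pi v_j/q))$. Padding with a zero if needed, set
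\[
x_v=\frac{\sqrt2R}{S}\,(\phi(v),1),\qquad \theta_v=\frac S{\sqrt2}\,(\phi(v),-1).
\]
Then $\|x_v\|\le1$, $\|\theta_v\|=S$, and
\[
x_w^\top\theta_v=-\frac Rp\sum_{j=1}^p\Big(1-\cos\frac{2\pi(w_j-v_j)}q\Big).
\]
Under $\theta_v$, the unique best arm is $v$, with utility $0$. Each coordinate in which $w$ differs from $v$ lowers the utility by at least
\[
\Delta\triangleq\frac Rp\Big(1-\cos\frac{2\pi}q\Big)\ge\frac{8R}{pq^2}\ge\frac1d .
\]

\textbf{The Characteristic Time Is Small.}
Call $w$ a neighbour of $v$ if it is obtained by changing one coordinate by $\pm1$. Take the uniform design on $v$ and its neighbours, which are at most $d$ arms in total. Let $\lambda\in\Alt(v)$. The utility under $\lambda$ is a constant plus a sum of linear functions on $p$ regular polygons. In some coordinate, $v_j$ is not a maximizing vertex, so an adjacent vertex is better. Thus some neighbour $w$ has $x_w^\top\lambda>x_v^\top\lambda$.

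Under $\theta_v$, the mean reward of $v$ exceeds that of $w$ by $\frac12-\sigma(-\Delta)\ge\frac15\min\{\Delta,1\}\ge\frac1{5d}$. So one of the two means changes by at least $1/(10d)$ under $\lambda$. By Pinsker's inequality, that arm has divergence at least $1/(50d^2)$. Hence $T^\star_{\cK}\le50d^3$.

\textbf{Removing the Rewards.}
Let $V$ be uniform on $\mathbb Z_q^p$ and $\ts=\theta_V$. By conditioning on its internal randomness, we may assume that the strategy is deterministic. Its \emph{silent run} is the run in which duels are answered according to $\theta_V$ and every reward query is answered with $0$. Let $X$ be the sequence of duel outcomes in the silent run. It determines a list of at most $n+1$ arms, namely those whose reward is queried and the one that is returned.

Let $E$ be the event that some listed arm differs from $V$ in fewer than $p/4$ coordinates. Outside $E$, every listed arm has utility at most $-\Delta p/4\le-2R/q^2$, and so has mean reward at most $e^{-2R/q^2}$.

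Couple the true run with the silent run by sharing the randomness of the duels and drawing the rewards independently. The two runs agree until the first nonzero reward. Given $V$ and $X$ outside $E$, they separate with probability at most $ne^{-2R/q^2}$. If they do not separate, the answer is wrong. The success probability is therefore at most $\Pr(E)+ne^{-2R/q^2}$.

\textbf{Bounding $\Pr(E)$.}
A fixed arm agrees with $V$ in more than $3p/4$ coordinates with probability at most $\exp(-p\,\kl(3/4,1/q))\le q^{-p/6}$. For the last step, $\kl(3/4,1/2)>0.13>\frac16\log2$, and for $q\ge3$ we have $\kl(3/4,1/q)\ge\frac34\log q-0.57\ge\frac16\log q$.

If $X$ were independent of $V$, the event $E$ would thus have probability at most $(n+1)q^{-p/6}$. The data-processing inequality gives
\[
\mathrm I(V;X)\ge\Pr(E)\log\frac{q^{p/6}}{n+1}-\log2 ,
\]
where $\mathrm I$ denotes mutual information. It remains to show $\mathrm I(V;X)\le\iota$.

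The sequence $X$ is a leaf of a binary tree of depth at most $m$, so $\mathrm I(V;X)\le m\log2$. Now let $q=2$. Let $P_v$ be the law of $X$ given $V=v$, and let $v^{(j)}$ be $v$ with coordinate $j$ flipped. The flip changes each utility by $2R/p$ in absolute value, and each utility difference by at most $4R/p$. By \eqref{eq:klquad} and the chain rule, $\KL(P_v\|P_{v^{(j)}})\le2mR^2/p^2$. Independence of the coordinates of $V$ and convexity of the divergence give
\[
\mathrm I(V;X)\le\sum_{j=1}^p\mathrm I(V_j;X\mid V_{-j})\le\frac12\sum_{j=1}^p\E\,\KL(P_V\|P_{V^{(j)}})\le\frac{mR^2}p .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:law}}

\textbf{Upper Bounds.}
Take $M=\bar v=\ell=1$, $\delta=0.1$ and $\varepsilon=1/12$. Suppose that, using at most $m$ duels, we can produce a partition into at most $N$ cells whose spread is at most $\rho$ with probability at least $0.9$. By Theorem~\ref{thm:verify} and Markov's inequality, Estimate-and-Verify then makes at most $10F_{\cK}(N,\rho)$ reward queries with probability at least $0.81$. Hence
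\[
\omega(m)\le\rho+\log N+C\log(2dS).
\]
We use three partitions.
\begin{itemize}
\item The one-cell partition needs no duels and has $\rho=2S$.
\item A cover of $\ball(1)$ by balls of radius $d/S$ needs no duels and gives $N\le(1+2S/d)^d$ and $\rho=2d$.
\item For $m\ge C_0dL$, DuelGroup gives $N\le25S^2$ and $\rho=1+C_1d/\sqrt m$.
\end{itemize}
For (a), use the first when $S\le d$ and the second when $S>d$. For (b), use the better of the first and third.

\textbf{Lower Bounds.}
Let $p=\lfloor(d-1)/2\rfloor$. We may assume $p\ge100$ and $S\ge8$, since otherwise both target quantities are $O(\log(2dS))$. Let $r$ have the property in Definition~\ref{def:omega}, and consider an instance of Theorem~\ref{thm:lower} with
\begin{equation}\label{eq:iota}
\iota\le\frac p{48}\log q .
\end{equation}
Truncate the strategy after $n=\lfloor e^r(1+50d^3)\log(e+50d^3)\rfloor$ reward queries. It still succeeds with probability at least $3/4-0.1=0.65$. If $\log(n+1)\le\frac p{12}\log q$, the fraction in Theorem~\ref{thm:lower} is at most $0.25+0.12$, which forces $ne^{-2R/q^2}\ge0.28$. In either case,
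\begin{equation}\label{eq:final}
r\ge\min\Big\{\frac p{12}\log q,\ \frac{2R}{q^2}\Big\}-C\log d .
\end{equation}

For (b), let $m\ge1$, $q=2$ and $R=\min\{S/2,\,p/(9\sqrt m)\}$. If $R<4$, there is nothing to prove. Otherwise $\iota=mR^2/p\le p/81$ satisfies \eqref{eq:iota}. As $R/2\le p/18\le\frac p{12}\log2$, inequality \eqref{eq:final} gives $r\ge R/2-C\log d$.

For (a), let $R=S/2$ and $q=\max\{2,\lfloor(S/d)^{1/4}\rfloor\}$. Then $q^2\le R$ and $\log q\ge c\log(e+S/d)$. So $\iota=m\log2$ satisfies \eqref{eq:iota} if $c_0$ is small enough. Moreover,
\[
\frac{2R}{q^2}\ge\min\Big\{\frac S4,\sqrt{Sd}\Big\}\ge\frac d4\log\Big(1+\frac Sd\Big),
\]
because $\log(1+y)\le\min\{y,\sqrt y\}$. Thus \eqref{eq:final} gives $r\ge cd\log(1+S/d)-C\log d$.\qed

\end{document}
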